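# Finite-Time Limits of Exploration in Structured Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a structured average-reward MDP can be learned when the guarantee must hold at a given horizon $T$ and may not depend on the number of states. The bias has span at most $H$, and in each state all actions but one have gap at least $\delta$. We assume neither mixing nor resets. Suppose that the structure describes the bias up to an error $\omega$, for instance through a state aggregation. We obtain regret $\tilde O(T^{k/(k+1)})$ with $k=\lfloor\omega/\delta\rfloor+1$, polynomial in $H$ and in the complexity of the structure. The exponent is optimal whenever $\omega/\delta$ is not a positive integer. In particular, $\sqrt T$ regret is attainable when $\omega<\delta$, and in general is not when $\omega>\delta$. If only the span of the bias is known, the minimax regret is $\tilde\Theta(A\,d^{1/(k+1)}T^{k/(k+1)})$ with $k=\lfloor H/\delta\rfloor$. Here $A$ is the number of actions and $d$ is the Littlestone dimension of the possible optimal policies. For Lipschitz MDPs, the optimal size-independent rate is $\sqrt T$ in every dimension.

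## 1 Introduction

Structure is useful in reinforcement learning (RL) when it makes the cost of exploration independent of the size of the system. Ok, Proutiere and Tranos [1] identified the asymptotically optimal regret for structured ergodic Markov decision processes (MDPs). For Lipschitz MDPs, they bounded it by $c\log T$, where $c$ depends on the Lipschitz parameters, the bias span and the minimal gap, but not on the numbers of states and actions.

That statement concerns one fixed MDP as $T\to\infty$. Their algorithm samples every state-action pair, and the time needed to reach the asymptotic regime is not controlled. This leaves open the question that motivates their work. *For a given span and gap, what regret can be guaranteed at horizon $T$, however large the state space, and what must the structure provide?*

We show that it is enough for the structure to restrict the optimal policy and to describe the bias coarsely. A fixed error in that description does not cause linear regret. It sets the exponent of the regret, through its ratio to the gap. We make four contributions.

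1. For any structure that describes the bias up to an error $\omega$, we obtain regret $\tilde O(T^{k/(k+1)})$ with $k=\lfloor\omega/\delta\rfloor+1$ (Theorem 2). The span may be much larger than the gap, and it enters only polynomially.
2. We prove that this exponent is optimal for non-integer $\omega/\delta$, already for ergodic MDPs aggregated into $O(\log T)$ cells (Theorem 1).
3. When only the span of the bias is known, we find the minimax regret up to logarithms, jointly in $T$, $A$ and $d$ (Theorems 1 and 3).
4. For Lipschitz MDPs, we obtain regret $\tilde O(S_{\rm lip}\sqrt{A_{\rm lip}T})$, with the covering numbers of [1] and without ergodicity (Corollary 1). The factor $\sqrt T$ cannot be replaced by $\log T$.

Unlike [1], we require the optimal action to be unique in each state. Our general upper bounds are false without this requirement. The results are statistical, and we make no claim of computational efficiency.

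## 2 Related Work

Asymptotic regret limits for MDPs were derived in [2, 3, 1]. They have since been extended to communicating MDPs [4, 5] and to general decision problems [6]. Wagenmaker and Foster [7] study when such limits can be approached in finite time in episodic problems. Their bounds involve the complexity of the whole model class, whereas ours leave the transition kernel unmodelled.

For average-reward Lipschitz MDPs without a gap, known regret exponents grow with the dimension [8, 9]. Learning with aggregated states is analysed in [10], with a regret term linear in $T$ and proportional to the aggregation error. A gap is known to absorb sufficiently small errors in deterministic systems [11]. It also does so in linear MDPs, where the tolerated error shrinks with the horizon [12]. Our threshold holds for stochastic dynamics and involves no horizon, and we identify the rate beyond it.

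Given only a policy class, generic bounds are exponential in the planning horizon [13] or polynomial in the number of policies [14]. Exponential lower bounds persist under realizability, under gap conditions, and with simulators [15, 16, 17]. Positive results use further properties of the class, such as a policy eluder dimension together with a simulator or deterministic dynamics [18], or a sunflower property [19].

We borrow several tools: the information-theoretic analysis of Thompson sampling [20], its combination with the minimax theorem [21, 22], and the conversion of mistake bounds into codes [23]. Optimism through a pointwise envelope appears in [24]. The height defined below is a one-sided relative of the eluder dimension [25]. Our hard instances refine the classical combination lock.

## 3 Models and Objectives

An MDP $\phi$ has a finite state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a kernel $p_\phi$ and mean rewards $r_\phi\in[0,1]$. At step $t$, the learner sees $X_t$, plays $A_t$ and observes $O_t=(R_t,X_{t+1})$. We take rewards to be Bernoulli. This loses nothing, since a reward in $[0,1]$ can be replaced by a coin with that mean.

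**Structured MDPs.** Fix $H>0$ and $\delta\in(0,1]$, and put $B=H+1$. An *$(H,\delta)$-structure* is a known set $\Phi$ of MDPs on $\mathcal S\times\mathcal A$. Each $\phi\in\Phi$ comes with a gain $g_\phi\in[0,1]$, a bias $h_\phi:\mathcal S\to[0,H]$ and a policy $f_\phi:\mathcal S\to\mathcal A$, such that the gap
$$\delta^*(x,a):=g_\phi+h_\phi(x)-r_\phi(x,a)-\sum_y p_\phi(y|x,a)h_\phi(y)$$
is zero for $a=f_\phi(x)$ and at least $\delta$ otherwise. Note that $\delta^*\le B$, and that
$$\mathbb E[R_t+h_\phi(X_{t+1})\mid\phi,\text{past},A_t]=g_\phi+h_\phi(X_t)-\delta^*(X_t,A_t).\tag{1}$$

**The learning problem.** The learner knows $\Phi$, $H$, $\delta$ and $T$. Its regret is
$$\mathrm{Reg}_T(\phi)=\mathbb E\sum_{t=1}^T\delta^*(X_t,A_t).$$
By (1), this is within $H$ of the regret used in [1]. We write $\mathrm{Reg}_T^*(\Phi)$ for the infimum over algorithms of the supremum over $\phi\in\Phi$ and initial states.

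**Complexity of a structure.** Let $d$ be the Littlestone dimension of $\{f_\phi:\phi\in\Phi\}$. It is the smallest worst-case number of mistakes of a deterministic rule that predicts $f_\phi(x_1),f_\phi(x_2),\dots$ along an arbitrary state sequence and sees each answer afterwards [26, 27]. It is at most $\log_2$ of the number of policies.

A *sketch with error $\omega$* assigns to each $\phi\in\Phi$ a function $v_\phi:\mathcal S\to[0,H]$ with
$$v_\phi\le h_\phi\le v_\phi+\omega .$$
Its *height* $K$ is the largest length of a sequence $(\phi_i,x_i)$ such that $v_{\phi_j}(x_i)<v_{\phi_i}(x_i)$ for all $i<j$.

The zero function is always a sketch, with $\omega=H$ and $K=1$. State aggregation gives a second example. Suppose that every $h_\phi$ oscillates by at most $\omega_0$ on each of $N$ given cells. Round its minimum on each cell down to a multiple of $\zeta$. This gives a sketch with
$$\omega=\omega_0+\zeta,\qquad K\le N(H/\zeta+1),\tag{2}$$
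because the pairs (cell of $x_i$, $v_{\phi_i}(x_i)$) along a sequence as above are distinct.

Throughout, $c$ denotes an absolute constant and $\iota=\lceil2\log_2(2AKT)\rceil$. Proofs are collected in the appendices.

## 4 Regret Lower Bounds

**Theorem 1.** *Let $\delta\le1/5$, and let $k,T\ge1$ be integers. The structures below can be chosen to contain only ergodic MDPs.*

*(i) For all $A\ge2$ and $m\ge1$, there is a $(k\delta,\delta)$-structure with $d\le(k+1)m$ and*
$$\mathrm{Reg}_T^*(\Phi)\ge\frac{\delta}{12k}\min\Big\{T,\ (A-1)\,m^{\frac1{k+1}}T^{\frac k{k+1}}\Big\}-1 .$$

*(ii) Let $(k-1)\delta<\omega<k\delta$. There is a $((k+1)\delta,\delta)$-structure with two actions and a sketch of error $\omega$ such that*
$$\mathrm{Reg}_T^*(\Phi)\ge\frac{\delta}{12}\,T^{\frac k{k+1}}-k .$$
*Its biases oscillate by at most $\omega$ on each of $N$ cells, and $d+K+N\le C\log(2T)$, where $C$ depends only on $\omega/\delta$. For $k=1$, it consists of two MDPs with three states, and the error is zero.*

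*(iii) If several actions may have zero gap in the same state, the bound in (i) holds for every $k$ with $H=\delta$.*

In the hard instances, the optimal policy departs from a default action at $k$ secret moments, each hidden among $n$ steps. Every departure has an immediate cost of about $\delta$. When the departure is correct, this cost is credited to the bias, where the learner cannot see it. The credit is paid out only when the bias has no room left. The learner must therefore try about $n^k$ patterns, or lose $\delta$ every $O(n)$ steps. Balancing $n^k$ against $T/n$ gives the exponent.

The instances depend on $T$, so there is no conflict with the asymptotic results of [1].

## 5 Algorithms

We first describe Bayesian algorithms. They take an integer $n$ and a finitely supported prior under which $|g_\phi-\hat g|\le1/n$ for a known $\hat g$. Lemma 3 in Appendix B then removes both the prior and the knowledge of $\hat g$.

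Let $P_t$ be the posterior after observing $X_t$. Put $Y_t=f_\phi(X_t)$ and $\pi_t(a)=P_t(Y_t=a)$. Both algorithms are built from *trials*. During a trial, the learner acts as though $\phi$ belonged to a given set and all its actions in the trial so far had been optimal.

> **Trial** from a set $\mathcal C_\sigma$ of MDPs, starting at time $\sigma$ with $L_\sigma=1$. At each step $t$:
>
> 1. Draw $A_t$ from $q_t(a):=P_t(Y_t=a\mid\mathcal C_t)$ and observe $O_t$.
> 2. Set $\mathcal C_{t+1}=\{\phi\in\mathcal C_t:f_\phi(X_t)=A_t\}$ and $L_{t+1}=L_t\,P_{t+1}(\mathcal C_{t+1})/P_t(\mathcal C_{t+1})$.
> 3. Stop if the trial is *complete*, as defined by the calling algorithm. Stop also if it has lasted $n$ steps, if $t=T$, or if $L_{t+1}<1/2$.

### 5.1 Arbitrary structures

Fix a sketch with error $\omega\le B$ and height $K$, and set
$$k=\lfloor\omega/\delta\rfloor+1,\qquad\theta=\tfrac12\Big(1-\frac{\omega}{k\delta}\Big)\in(0,\tfrac12].$$

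> **Algorithm 1.** Let $\mathcal L$ be the support of the prior. While $t\le T$ and $\mathcal L\ne\emptyset$:
>
> - Put $\bar v=\max_{\phi\in\mathcal L}v_\phi$ pointwise, and $\mathcal C=\{\phi\in\mathcal L:v_\phi(X_t)=\bar v(X_t)\}$.
> - **Discard.** If $P_t(\mathcal C)<1/(4K)$, remove $\mathcal C$ from $\mathcal L$. This takes no time step.
> - **Try.** Otherwise run a trial from $\mathcal C$. It is complete once $\sum_u(1-\pi_u(A_u))\ge k(1-\theta)$, summing over its steps.
>
> If $\mathcal L$ becomes empty, play arbitrarily.

The analysis compares two estimates of the regret. Optimism shows that a trial costs at most $\omega$, however long it lasts, unless it yields information. The gap shows that a complete trial costs at least $k(1-\theta)\delta$, which exceeds $\omega$. Complete trials must therefore yield information, and the total available is limited by $d+K$.

**Theorem 2.** *For every $(H,\delta)$-structure and every such sketch,*
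$$\mathrm{Reg}_T^*(\Phi)\le c\,\frac{2^kB^2\iota}{\theta^3}\left(\frac{BK(K+d)\,\iota}{\delta}\right)^{\frac1{k+1}}(AT)^{\frac k{k+1}} .$$

By Theorem 1(ii), no bound polynomial in $K$ and $d$ has a smaller exponent, unless $\omega/\delta$ is a positive integer. Together with (2), this gives a sharp threshold for state aggregation. Regret $\tilde O(\mathrm{poly}(N,d,B/\delta)\sqrt{AT})$ is attainable for each fixed ratio $\omega_0/\delta<1$, and for no ratio above $1$.

### 5.2 Structures that only bound the span

With the zero sketch, Theorem 2 gives $k=\lfloor H/\delta\rfloor+1$. In this case one unit can be saved.

**Theorem 3.** *Let $H\ge\delta$ and $k=\lfloor H/\delta\rfloor$. There is a constant $C$, depending only on $H$ and $\delta$, such that every $(H,\delta)$-structure satisfies, with $K=1$ in $\iota$,*
$$\mathrm{Reg}_T^*(\Phi)\le C\,\iota\,A\,\big((d+1)\iota\big)^{\frac1{k+1}}\,T^{\frac k{k+1}} .$$

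Together with the trivial bound $BT$, this matches Theorem 1(i) in $T$, $A$ and $d\ge k+1$, up to logarithms. Reaching average regret $\varepsilon$ thus takes $\tilde\Theta(d\,(A/\varepsilon)^{k+1})$ steps in the worst case. The algorithm, given in Appendix D, follows a pessimistic reference policy and starts trials only at favourable moments.

### 5.3 Lipschitz structure

As in [1], suppose that states and actions lie in metric spaces. Suppose also that $|r_\phi(x,a)-r_\phi(x',a')|$ and $\|p_\phi(\cdot|x,a)-p_\phi(\cdot|x',a')\|_1$ are both at most
$$L\,\mathrm{dist}(x,x')^\alpha+L'\,\mathrm{dist}(a,a')^{\alpha'} .$$
Let $S_{\rm lip}$ be the least number of cells in a partition of $\mathcal S$ with $L\,\mathrm{dist}^\alpha\le\delta/(8B)$ inside each cell. Define $A_{\rm lip}$ likewise. In Euclidean cubes, these numbers are bounded by the constants of the same names in [1, Theorem 3].

**Corollary 1.** *Every Lipschitz $(H,\delta)$-structure satisfies*
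$$\mathrm{Reg}_T^*(\Phi)\le c\,B^2\Big(\frac B\delta\log\frac{2BS_{\rm lip}A_{\rm lip}T}{\delta}\Big)^{3/2}S_{\rm lip}\sqrt{A_{\rm lip}T}.$$
*Regret of order $\sqrt T$ is unavoidable, even for ergodic MDPs with fixed span, gap and Lipschitz parameters.*

## 6 Extensions and Future Work

Episodic problems of length $\tau$ are covered by concatenating episodes. Take $g=\mathbb EV_1^*(X_1)/\tau$ and $h(x,j)=V_j^*(x)-(\tau-j+1)g+\tau$. Then $H\le2\tau$, and the gaps are the usual action gaps. The threshold $\omega<\delta$ therefore holds with no horizon factor.

Several points remain open. For positive integer $\omega/\delta$, we determine $k$ only within one unit. The dependence on $K$ and $H$ in Theorem 2 is probably not optimal. The constant in Theorem 3 is large, and diverges as $H/\delta$ increases to an integer. We also do not know whether Corollary 1 survives ties between optimal actions.

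## References

[1] J. Ok, A. Proutiere, D. Tranos. Exploration in structured reinforcement learning. NeurIPS, 2018.

[2] A. Burnetas, M. Katehakis. Optimal adaptive policies for Markov decision processes. Math. Oper. Res., 1997.

[3] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.

[4] V. Boone, O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

[5] V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

[6] K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.

[7] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.

[8] R. Ortner, D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. NeurIPS, 2012.

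[9] A. Kar, R. Singh. Provably adaptive average reward reinforcement learning for metric spaces. UAI, 2025.

[10] S. Dong, B. Van Roy, Z. Zhou. Simple agent, complex environment: efficient reinforcement learning with agent states. JMLR, 2022.

[11] S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems. NeurIPS, 2020.

[12] W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. NeurIPS, 2024.

[13] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.

[14] M. G. Azar, A. Lazaric, E. Brunskill. Regret bounds for reinforcement learning with policy advice. ECML PKDD, 2013.

[15] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[16] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

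[17] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

[18] W. Mou, Z. Wen, X. Chen. On the sample complexity of reinforcement learning with policy space generalization. arXiv:2008.07353.

[19] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[20] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[21] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[22] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.

[23] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[24] Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.

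[25] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[26] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[27] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.

## A Proof of Theorem 1

All instances have gain $1/2$. The *net reward* is the mean reward minus $1/2$.

**Ergodicity.** Replace each kernel $p$ by $p'=(1-\eta)p+\eta\,\mathrm{Unif}(\mathcal S)$, and $r$ by $r+(p-p')h$. This makes the MDP ergodic and preserves $g$, $h$ and all gaps. The mean rewards below lie in $[0.1,0.7]$, so they remain admissible for small $\eta$. As $\eta\to0$, the law of the first $T$ steps converges in total variation, uniformly over algorithms. The stated bounds have room for this loss, so we work with $\eta=0$.

**Part (i).** Let $\mathcal A=\{0,\dots,A-1\}$ and $\Sigma=[n]\times(\mathcal A\setminus\{0\})$. A *key* is a word $z=(z_0,\dots,z_k)\in\mathcal A\times\Sigma^k$.

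A *lock* has a root, treasure states $\star_k,\dots,\star_1$, and states $(w,i)$. Here $i\in[n]$, and $w\in\mathcal A\times\Sigma^{j-1}$ is a word of *level* $j\in[k]$. The moves are as follows.

- At the root, action $a$ has net reward $-\delta$ and leads to $((a),1)$.
- At $(w,i)$, action $0$ has net reward $0$. It leads to $(w,i+1)$, or to the root if $i=n$.
- At $(w,i)$, an action $a\ne0$ appends the letter $(i,a)$, giving a word $w'$.
  - If $j<k$, it has net reward $-\delta$ and leads to $(w',1)$.
  - If $j=k$ and $w'\ne z$, it has net reward $-\delta$ and leads to the root.
  - If $w'=z$, the lock *opens*: the net reward is $0$ and the next state is $\star_k$.
- From $\star_i$ the next state is $\star_{i-1}$, where $\star_0$ is the root. The net reward is $\delta$ for action $0$ and $0$ otherwise.

Call $(w,i)$ *live* if $w$ is a prefix of $z$ and the next letter of $z$ has position at least $i$. Put $h=j\delta$ at live states of level $j$, $h(\star_i)=i\delta$, and $h=0$ elsewhere.

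Let $f$ enter the letters of $z$ at the $k+1$ appropriate states and play $0$ elsewhere. Each of its moves has gap zero. Appending a wrong letter, at the root or later, has net reward $-\delta$ and leads to bias zero, so its gap is at least $\delta$. Omitting the right letter at level $j$ has gap $j\delta$. Nonzero actions at treasure states have gap $\delta$. The span is $k\delta$.

Take $m$ locks with independent uniform keys, and let each return to the root go to the next lock, cyclically. Every optimal policy is nonzero on at most $(k+1)m$ states, so $d\le(k+1)m$.

Choose $n=\lceil(T/m)^{1/(k+1)}/(A-1)\rceil$. The number of keys $N_0=A|\Sigma|^k$ then satisfies $nN_0\ge T/m$. A round from root to root takes at most $3kn$ steps, so at least $M=\lfloor T/(3kn)\rfloor$ rounds are completed. Each lock receives at most $\lceil N_0/3\rceil\le N_0/2$ of these $M$ rounds.

Until a lock opens, the observations do not depend on its key. Each of the $M$ rounds therefore fails with probability at least $1/2$, and a failed round contains a suboptimal action. The average regret is at least $\delta M/2\ge\delta T/(6kn)-\delta/2$, which gives the claim.

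**Part (iii).** Keep the net reward $-\delta$ at the root, give all moves from states $(w,i)$ net reward $0$, and let the lock open into $\star_1$. Put $h=\delta$ at live states and at $\star_1$, delete the other treasure states, and put $h=0$ elsewhere. All gaps are $0$ or $\delta$, the same $f$ is optimal, and a failed round costs $\delta$. The preceding count applies unchanged.

**Part (ii) for $k=1$.** The states are a root, $0$ and $1$, and the key is $z\in\{0,1\}$. Let $n=\lceil\sqrt T\rceil$. At the root, action $a$ has net reward $-\delta$ and leads to state $a$. In state $y$, action $a$ has net reward $(\delta/n)\mathbf 1\{y=z\}-\delta a$. The chain then returns to the root with probability $1/n$, and otherwise stays.

With $h=\delta\mathbf 1\{\text{state}=z\}$, each state has one action of gap $0$ and one of gap $\delta$. The sketch $v=h$ has height $2$.

The visit times of the root are independent of the actions and of $z$. By Wald's identity, their expected number is at least $T/(n+1)$. Conditionally on these times, the KL divergence between the two laws of the history is at most $T(\delta/n)^2/0.21<1/5$. By Pinsker's inequality, the action at each visit is wrong with probability at least $1/4$, on average over $z$. The regret is at least $\delta T/(4(n+1))\ge\delta\sqrt T/12$.

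**Part (ii) for $k\ge2$.** Write $\omega=(k-1+\gamma)\delta$. Take one lock with $A=2$, $z_0=0$ and $n=\lceil T^{1/(k+1)}\rceil$.

Let $q=\lceil2/\gamma\rceil$. There is a code $F:\Sigma^{k-1}\to[q]^J$, with $J=O(\gamma^{-2}k\log(2n))$, whose distinct codewords agree in at most $\gamma J$ places. Indeed, in a random code a given pair violates this with probability at most $e^{-J\gamma^2/2}$. Put $G(y)=\{(u,F_u(y)):u\in[J]\}$.

Allow the first letter of a word to be either an action or an element of $[J]\times[q]$. Call such a symbol *good* if it lies in $\{0\}\cup G(z_1,\dots,z_{k-1})$. Every good first letter counts as matching $z_0$. Make three changes to the lock.

- The move that forms a word $(w_0,y)$ of level $k$ has net reward $-(1+\gamma)\delta$. It attaches a *tag*, which remains part of the state throughout level $k$. The tag is uniform on $G(y)$ if $w_0\in\{0\}\cup G(y)$, and equals $1$ otherwise. This rule does not depend on the key.
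- A state of level $k$ is live only if its tag is also good. The lock opens only from live states, with net reward $\gamma\delta$.
- Every other exit from level $k$ with tag $b$ leads to $((b),1)$ instead of the root.

At level $k$, put $h=(k+\gamma)\delta$ at live states and $h=\delta\mathbf 1\{\text{tag is good}\}$ at the others. Elsewhere, $h$ is as before.

We check the modified moves. The correct move into level $k$ surely produces a good tag and has gap zero. Any other move into level $k$ reaches a non-live state whose tag is good with probability at most $\gamma$, so its gap is at least $\delta$.

Next, $h((b),1)=\delta\mathbf 1\{b\text{ is good}\}$. Hence at level $k$, appending a wrong letter has gap at least $\delta$, and opening the lock has gap zero. Action $0$ has gap zero unless it omits the right letter, in which case its gap is $\omega\ge\delta$.

Define $v=\delta\mathbf 1\{\text{tag is good}\}$ at level $k$, $v=h$ at treasure states, and $v=0$ elsewhere. Then $0\le h-v\le\omega$. In a sequence witnessing the height, all states except the last are at level $k$ and have distinct tags, so $K\le Jq+1$. For the aggregation, use one cell per tag, one per treasure state, and one for all remaining states. Finally, $d\le k\log_2n$.

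Call a step with negative net reward a *payment*. Before the lock opens, at most $2n$ consecutive steps are not payments. Let $M=\lfloor T/(3n)\rfloor$, and let $\tau\le T$ be the earlier of the opening and the $M$-th payment. At most $M$ keys are tested by time $\tau$. For a uniform key, the lock has thus opened by then with probability at most $M/n^k\le1/3$. Summing (1) up to $\tau$ gives
$$\mathbb E\sum_{t\le\tau}\delta^*(X_t,A_t)\ge\tfrac23\delta M-(k+2)\delta\ge\tfrac\delta9T^{k/(k+1)}-(k+3)\delta .\qquad\square$$

## B Tools for the Upper Bounds

Let $\mathcal F_t$ be the history up to $X_t$, including any coin tossed before drawing $A_t$. Write $\mathbb E_t$ for conditioning on $\mathcal F_t$, and $\mathbb E_t^+$ for conditioning also on $A_t$. Neither the coins nor $A_t$ change the posterior.

The *labels* are $Z_t=(f_\phi(X_u),v_\phi(X_u))_{u\le t}$. The learner does not observe them. Let $I_t$ be the mutual information between $Z_t$ and $O_t$, given the realized $(\mathcal F_t,A_t)$.

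**Lemma 1.** *(a) For every algorithm, $\mathbb E\sum_{t\le T}I_t\le\Lambda:=(d+K)\iota$.*

*(b) Given $(\mathcal F_t,A_t)$, let $\rho\le\Gamma$ be a probability density with respect to $P_t$ that depends on $\phi$ only through $Z_t$. The laws of $O_t$ under $\rho P_t$ and $P_t$ are within $\sqrt{\Gamma I_t/2}$ in total variation.*

**Proof.** (a) Write $\mathsf H$ for entropy. We have $\mathbb EI_t=\mathsf H(Z_t|\mathcal F_t)-\mathsf H(Z_t|\mathcal F_{t+1})$. The chain rule then gives
$$\mathbb E\sum_{t\le T}I_t\le\sum_{t\le T}\mathsf H\big(f_\phi(X_t),v_\phi(X_t)\,\big|\,Z_{t-1},\mathcal F_t\big).$$
The right side is at most the expected log-loss of any forecaster of the labels.

Past labels allow $f_\phi(X_t)$ to be predicted with at most $d$ mistakes. Give the prediction probability $T/(T+1)$ and spread the rest uniformly. The total log-loss is at most $1+d\log(2AT)$.

Predict $v_\phi(X_t)$ by the largest value consistent with the past labels. The maximizers at the mistakes form a sequence as in the definition of height, so there are at most $K$ mistakes. The sketch also takes at most $K$ values at any state, since listing them in decreasing order gives such a sequence. This log-loss is at most $1+K\log(2KT)$. The two bounds sum to at most $\Lambda$.

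(b) Let $e(Z_t)$ be the distance between the law of $O_t$ given $Z_t$ and its law under $P_t$. Pinsker's inequality gives $\mathbb E_t^+e^2\le I_t/2$. The distance in question is at most $\mathbb E_t^+[\rho e]\le(\mathbb E_t^+\rho^2\cdot\mathbb E_t^+e^2)^{1/2}$, and $\mathbb E_t^+\rho^2\le\Gamma$. $\square$

Consider an algorithm that runs $M$ disjoint trials, and let $\mathcal T$ be the set of their steps. Assume that, given the history, membership in each initial set $\mathcal C_\sigma$ is determined by $Z_\sigma$. For a trial occupying the steps $[\sigma,\tau)$, define
$$U_t=\mathbb E_t[h_\phi(X_t)\mid\mathcal C_t]\quad(\sigma\le t\le\tau),\qquad\Xi=\mathbb E_\sigma\sum_{t=\sigma}^{\tau-1}\prod_{u=\sigma}^t\frac1{q_u(A_u)} .$$
Set $U_\tau=0$ if $P_\tau(\mathcal C_\tau)=0$. Each trial has its own sequence $U$.

Let $e_t$ be the total variation distance between the laws of $O_t$ under $P_t(\cdot|\mathcal C_{t+1})$ and $P_t$, given $A_t$. Put $\mathcal E=\mathbb E\sum_{t\in\mathcal T}e_t$.

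**Lemma 2.**

*(a) $\mathbb E\sum_{t\in\mathcal T}(\hat g-R_t)\le\mathbb E\sum_{\rm trials}(U_\tau-U_\sigma)+T/n+B\mathcal E$.*

*(b) The expected number of incomplete trials is at most $T/n+1+2\mathcal E$.*

*(c) $\mathcal E^2\le\Lambda\,\mathbb E\sum_{\rm trials}\Xi/P_\sigma(\mathcal C_\sigma)$.*

*(d) Let $\mu_u$ be $\mathcal F_u$-measurable distributions on $\mathcal A$. If $\prod_{u=\sigma}^{t-1}\mu_u(A_u)\ge1/W$ for every step $t$ of the trial, then $\Xi\le AnW$.*

**Proof.** (a) On $\mathcal C_{t+1}$, the action $A_t$ is optimal. By (1) and the tower property,
$$\mathbb E_t^+[R_t+U_{t+1}\mid\mathcal C_{t+1}]\ge\hat g-1/n+\mathbb E_t^+[h_\phi(X_t)\mid\mathcal C_{t+1}].$$
The quantity $R_t+U_{t+1}$ is a function of $O_t$ with values in $[0,B]$. Removing the conditioning on the left therefore costs at most $Be_t$. Averaging over $A_t\sim q_t$ turns the last term into $U_t$. Now sum over $t\in\mathcal T$, noting that this event is $\mathcal F_t$-measurable.

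(b) At most $T/n+1$ trials end because of their length or the horizon. Put $\ell_t=L_{t+1}/L_t$. By Bayes' rule, $\ell_t$ is the likelihood ratio of the two laws defining $e_t$, so $\mathbb E_t^+(1-\ell_t)_+=e_t$. Also $L_\tau\ge1-\sum_t(1-\ell_t)_+$. A trial with $L_\tau<1/2$ thus contributes more than $1/2$ to a sum whose expectation is $\mathcal E$.

(c) At a step $t$ of a trial, $L_t\ge1/2$ and
$$P_t(\mathcal C_{t+1})=P_\sigma(\mathcal C_\sigma)\,L_t\prod_{u=\sigma}^tq_u(A_u).$$
Lemma 1(b) gives $e_t^2\le I_t/(2P_t(\mathcal C_{t+1}))$. Apply Cauchy–Schwarz and Lemma 1(a).

(d) We have $\mathbb E_t[1/q_t(A_t)]\le A$. For $t<\tau$,
$$\prod_{u=\sigma}^{t-1}\frac1{q_u(A_u)}\le W\prod_{u=\sigma}^{t-1}\frac{\mu_u(A_u)}{q_u(A_u)} .$$
The last product, stopped at $\tau$, is a nonnegative supermartingale starting at $1$. Each of the at most $n$ terms of $\Xi$ is therefore at most $AW$. $\square$

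**Lemma 3.** *Let $\beta\ge B$, $G\ge\iota$ and $k\ge1$. Suppose that the following holds for all $n\ge1$, $m\le T$ and $\hat g\in\mathbb R$. For every finitely supported prior on pairs $(\phi,X_1)$ with $|g_\phi-\hat g|\le1/n$, some algorithm satisfies*
$$\mathbb P\Big(\sum_{t\le m}\delta^*(X_t,A_t)>\beta\,(m/n+Gn^k)\Big)\le\tfrac12 .\tag{3}$$
*Then $\mathrm{Reg}_T^*(\Phi)\le c\,2^k\beta^2\iota\,G^{1/(k+1)}T^{k/(k+1)}$.*

**Proof.** Round $\beta$ and $G$ up to integers. We may assume $G\le T$, since the regret is at most $BT$.

There are finitely many deterministic algorithms for $m$ steps. By the minimax theorem and compactness of the simplex, one mixture of them satisfies (3) for every initial state and every $\phi$ with $|g_\phi-\hat g|\le1/n$. Call it $\mathrm{Base}(n,\hat g)$.

Proceed in phases $n=1,2,4,\dots$, keeping an estimate $\tilde g$ that is initially $0$. In phase $n$, put $u=Gn^k$. For each integer $|i|\le8\beta$, run $\mathrm{Base}(n,\tilde g+i/n)$ afresh $\iota$ times. A run lasts $nu$ steps or until time $T$, but is aborted as soon as its sum of $\tilde g-R_t$ exceeds $12\beta u$. At the end of the phase, replace $\tilde g$ by the best average reward of a full-length run, if there is one.

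By (1) and the Azuma–Hoeffding inequality, with probability at least $1-1/T$ all intervals $J\subset[1,T]$ satisfy
$$\Big|\sum_{t\in J}\big(g_\phi-R_t-\delta^*(X_t,A_t)\big)\Big|\le H+B\sqrt{|J|\iota}.$$
For $|J|\le nu$, the right side is at most $2\beta u$.

Suppose that $|g_\phi-\tilde g|\le8\beta/n$ at the start of a phase, as is true for $n=1$. One of the guesses is within $1/n$ of $g_\phi$. Except with probability $2^{-\iota}$, a finished phase therefore contains a run whose gaps sum to at most $2\beta u$.

On the concentration event, that run is not aborted, and its average reward is at least $g_\phi-4\beta/n$. No full-length run averages more than $g_\phi+2\beta/n$. The hypothesis on $\tilde g$ thus holds in phase $2n$. Over all phases, the failure probability is at most $2/T$, and failures contribute at most $2B$ to the regret.

Without failure, the gaps in any run sum to at most $(12\beta u+1)+8\beta u+2\beta u\le23\beta u$. A phase has at most $17\beta\iota$ runs. Every finished phase contains a full-length run, so the last phase has $n\le2(T/G)^{1/(k+1)}$. Summing the geometric series proves the lemma. $\square$

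Below we verify (3) for $m=T$. The same bounds hold for $m<T$, since $\iota$ is nondecreasing in the horizon. We also use that $x^2\le a(b+x)$ implies $x\le a+b$ for nonnegative numbers.

## C Proof of Theorem 2 and Corollary 1

**Discards.** Choose one MDP from each set discarded by Algorithm 1, together with the state where the discard occurred. This gives a sequence as in the definition of height, so there are at most $K$ discards. Each discarded set has posterior probability below $1/(4K)$. The true MDP is thus discarded with probability at most $1/4$, and otherwise $\mathcal T=[1,T]$.

Membership in $\mathcal L$ depends only on the values of $v_\phi$ at visited states, so Lemma 2 applies. Put $\mathcal R=\mathbb E\sum_{t\in\mathcal T}\delta^*(X_t,A_t)$.

**Complete trials are costly.** Uniqueness of the optimal action gives $\mathbb E_t^+\delta^*(X_t,A_t)\ge\delta(1-\pi_t(A_t))$. By the completion rule and Lemma 2(b),
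$$\mathbb EM\le\frac{\mathcal R}{k(1-\theta)\delta}+\frac Tn+1+2\mathcal E.\tag{4}$$

**Optimism.** Let $\bar v$ be the envelope in force during a trial. Then $U_\sigma\ge\bar v(X_\sigma)$ and $U_\tau\le\bar v(X_\tau)+\omega$. Trials are consecutive, so the envelope terms telescope between discards:
$$\sum_{\rm trials}(U_\tau-U_\sigma)\le(K+1)H+\omega M.$$
Since $\mathcal T$ is an initial interval, (1) and Lemma 2(a) give
$$\mathcal R\le(K+2)H+2T/n+B\mathcal E+\omega\,\mathbb EM.$$
We have $\omega/(k(1-\theta)\delta)=(1-2\theta)/(1-\theta)\le1-\theta$. Substituting (4) and using $\omega\le B$ yields
$$\theta\mathcal R\le B\,(4K+3T/n+3\mathcal E).\tag{5}$$
Inserting this back into (4) gives
$$\mathbb EM\le\frac{9B}{\theta\delta}\,(K+T/n+\mathcal E).\tag{6}$$

**Information.** Take $\mu_u(a)=(1-1/n)\pi_u(a)+1/(An)$. If step $t$ belongs to a trial, then $\sum_{u=\sigma}^{t-1}(1-\pi_u(A_u))<k(1-\theta)$. At most $k-1$ of these earlier steps have $\pi_u(A_u)<\theta$, and for them we use $\mu_u\ge1/(An)$.

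For the other steps we use $p\ge\theta^{(1-p)/(1-\theta)}$, which holds on $[\theta,1]$ by concavity of the logarithm. Since $(1-1/n)^{n-1}\ge1/e$,
$$\prod_{u=\sigma}^{t-1}\mu_u(A_u)\ge e^{-1}\theta^k(An)^{-(k-1)}.$$
Lemma 2(c,d) and $P_\sigma(\mathcal C_\sigma)\ge1/(4K)$ give $\mathcal E^2\le11K\Lambda(An/\theta)^k\,\mathbb EM$.

**Conclusion.** Put $G=99BK\Lambda A^k/(\delta\theta^{k+1})$. By (6), $\mathcal E^2\le Gn^k(K+T/n+\mathcal E)$, so $\mathcal E\le Gn^k+K+T/n$. Then (5) gives
$$\mathcal R\le(6B/\theta)\,(T/n+Gn^k).$$
Markov's inequality and the bound on discards prove (3) with $\beta=24B/\theta$. Lemma 3 gives the theorem. $\square$

**Proof of Corollary 1.** Let $Q(x,a)=r_\phi(x,a)+\sum_yp_\phi(y|x,a)h_\phi(y)$. Moving $x$ or $a$ within its cell changes $Q$ by at most $\delta/8$. This has three consequences.

- The bias $h_\phi=\max_aQ(\cdot,a)-g_\phi$ oscillates by at most $\delta/8$ on each cell. By (2), there is a sketch with $\omega=\delta/4$ and $K\le8BS_{\rm lip}/\delta$.
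- The policy $f_\phi$ is constant on each cell, so $d\le S_{\rm lip}$.
- An action that shares its cell with another action is never the unique optimum with gap $\delta$. Removing such actions leaves at most $A_{\rm lip}$.

Apply Theorem 2 with $k=1$ and $\theta=3/8$. For the lower bound, use the three-state instances of Theorem 1(ii). Place their states and actions at distinct integers, and take $L=L'=2$. $\square$

## D Proof of Theorem 3

Use the zero sketch, so that $\Lambda=(d+1)\iota$. Constants $C$ depend only on $H$ and $\delta$. Put
$$\xi=\frac{(k+1)\delta-H}{k+3}\in(0,\delta/4].$$
Choose $\lambda\ge1/\xi$ with $e^{\lambda\xi}\ge8B\lambda$. Set $s_0=e^{-\lambda\xi}$ and $\Gamma=e^{\lambda(H+\delta)}$.

**A pessimistic reference.** Define
$$V_t=\mathbb E_t[h_\phi(X_t)\mid Z_t],\qquad W_t=-\tfrac1\lambda\log\mathbb E_te^{-\lambda V_t}\in[0,H].$$
Let $\nu_t$ have density $e^{-\lambda(V_t-W_t)}$ with respect to $P_t$, and let $b_t$ maximize $\nu_t(Y_t=\cdot)$. A step with $A_t\ne b_t$ is a *deviation*. Put
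$$D_t=\tfrac1\lambda\log\big(1+(e^{\lambda\delta}-1)\,\nu_t(Y_t\ne A_t)\big)\ge0 .$$
At a deviation, $\nu_t(Y_t\ne A_t)\ge1/2$, so $D_t\ge\delta-\xi$.

**Lemma 4.** $\ \mathbb E_t^+[R_t+W_{t+1}]\le\hat g+W_t-D_t+1/n+B\sqrt{\Gamma I_t}$.

**Proof.** Condition on $(\mathcal F_t,A_t)$. Let $Q=V_t-\delta\mathbf 1\{Y_t\ne A_t\}$ and $\rho=e^{-\lambda Q}/\mathbb E_t^+e^{-\lambda Q}\le\Gamma$. Let $\tilde P$ be the joint law of $(\phi,O_t)$ reweighted by $\rho$. Direct substitution gives
$$\tilde{\mathbb E}Q+\lambda^{-1}\tilde{\mathbb E}\log\rho=W_t-D_t .$$
For each value of $O_t$, the Gibbs variational inequality gives
$$W_{t+1}\le\tilde{\mathbb E}[V_{t+1}\mid O_t]+\lambda^{-1}\mathrm{KL}\big(\tilde P(\cdot|O_t)\,\|\,P_{t+1}\big).$$
By the chain rule, the $\tilde P$-average of this divergence is at most $\tilde{\mathbb E}\log\rho$.

Since $\rho$ depends only on $Z_t$, we have $\tilde{\mathbb E}V_u=\tilde{\mathbb E}h_\phi(X_u)$ for $u=t,t+1$. Thus (1) gives $\tilde{\mathbb E}[R_t+V_{t+1}]\le\hat g+1/n+\tilde{\mathbb E}Q$. Combining these relations,
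$$\tilde{\mathbb E}[R_t+W_{t+1}]\le\hat g+1/n+W_t-D_t .$$
Finally, $R_t+W_{t+1}\in[0,B]$ is a function of $O_t$, so Lemma 1(b) applies. $\square$

Let $s_t=P_t(Y_t\ne b_t)$. When $s_t>0$, let $w_t=\mathbb E_t[h_\phi(X_t)\mid Y_t\ne b_t]-W_t$. Jensen's inequality gives
$$1\ge\nu_t(Y_t\ne b_t)\ge s_te^{-\lambda w_t}.\tag{7}$$

> **Algorithm 2.** Whenever no trial is in progress, distinguish three cases.
>
> 1. If $s_t\ge s_0$, put $j=k+1$.
> 2. If $1/n\le s_t<s_0$ and $w_t\ge\delta-\xi$, put $j=k$.
> 3. Otherwise play $b_t$.
>
> In cases 1 and 2, play $b_t$ with probability $1-s_t$. With probability $s_t$, start a trial from $\{\phi:f_\phi(X_t)\ne b_t\}$. It is complete at its $j$-th deviation.

**The number of trials.** Put $G=A^{k+1}\Lambda$ and $\Delta=T/n+B\sqrt{\Gamma\Lambda T}$. Since $\sqrt{\Lambda T}\le T/n+n\Lambda$, we have $\Delta\le C(T/n+Gn^k)$.

Sum Lemma 4 over $\mathcal T$, use $\mathbb E\sum_t\sqrt{I_t}\le\sqrt{\Lambda T}$, and compare with Lemma 2(a). This gives
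$$\mathbb E\sum_{\rm trials}\Big[w_\sigma+\sum_{t=\sigma}^{\tau-1}D_t-(U_\tau-W_\tau)\Big]\le2\Delta+B\mathcal E .$$
In case 1, (7) gives $w_\sigma\ge-\xi$. In both cases, a complete trial therefore has
$$w_\sigma+\sum_tD_t\ge(k+1)\delta-(k+2)\xi=H+\xi .$$
The bracket is thus at least $\xi$ for complete trials, and it is always at least $-2H$. Lemma 2(b) yields
$$\mathbb EM\le C\,(T/n+Gn^k+\mathcal E).\tag{8}$$

The first step of a trial is a deviation. If $j=1$, then $\Xi\le A$. If $j\ge2$, take $\mu_\sigma$ uniform and $\mu_u(a)=(1-1/n)\mathbf 1\{a=b_u\}+1/(An)$ afterwards. At most $j-2$ deviations lie strictly between $\sigma$ and a later step of the trial. Lemma 2(d) then gives $\Xi\le eA(An)^{j-1}$.

We have $P_\sigma(\mathcal C_\sigma)\ge s_0$ in case 1, and $P_\sigma(\mathcal C_\sigma)\ge1/n$ in case 2. Lemma 2(c) therefore gives $\mathcal E^2\le CGn^k\,\mathbb EM$. With (8), this implies
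$$\mathbb EM+\mathcal E\le C\,(T/n+Gn^k).\tag{9}$$

**The regret.** Let $\mathcal R$ be the Bayesian regret. By (1) and Lemma 2(a), the steps in trials contribute at most $2H\,\mathbb EM+2T/n+B\mathcal E$.

Every other step plays $b_t$ and has conditional expected gap at most $Bs_t$. The expected sum of $s_t$ over cases 1 and 2 equals $\mathbb EM$. Steps with $s_t<1/n$ contribute at most $BT/n$.

The remaining steps have $s_t<s_0$ and $w_t<\delta-\xi$. For them, (7) and $e^{\lambda\delta}-1\ge e^{\lambda\delta}/2$ give
$$D_t\ge\frac1\lambda\log\Big(1+\frac{s_t}{2s_0}\Big)\ge\frac{s_t}{4\lambda s_0}\ge2Bs_t .$$
They therefore contribute at most $\frac12\mathbb E\sum_{t\le T}D_t$. Summing Lemma 4 over all steps and using (1) gives
$$\mathbb E\sum_{t\le T}D_t\le\mathcal R+2H+2\Delta .$$
Adding the contributions and applying (9), we obtain $\mathcal R\le\mathcal R/2+C(T/n+Gn^k)$. Markov's inequality proves (3) with $\beta$ depending only on $H$ and $\delta$. Lemma 3 completes the proof. $\square$
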